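# How Slowly Can the Penalty Decay? Exact Privacy Thresholds for Cooperative LQR Control under Partial Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Spurgeon, Li and Chen proposed a distributed LQR formation controller that relies on channel noise alone to hide each agent's weighting ratio. For a penalty factor $c(t)\propto(t+1)^{-p}$, their condition for infinite-horizon differential privacy requires $p>2$. This paper finds the exact requirement when an arbitrary subset of the transmitters is tapped. The setting is a tree of $N$ agents, a path-loss exponent of at most two, and a positive, non-increasing, summable penalty.

The laws of the intercepted record under adjacent databases are shown to be either equivalent or mutually singular. Each agent $i$ is assigned an integer $\kappa_i$, computed from the tree and the taps. Its ratio has a finite privacy budget, for every $\delta>0$ and all finite admissible sets, if and only if $\sum_t(\sum_{q\ge t}c(q))^{2\kappa_i}<\infty$. For power laws this reads $p>1+1/(2\kappa_i)$. Necessity is proved by constructing ratios that the eavesdropper distinguishes without error. With one tap, the farthest agent has the same threshold as the tapped agent.

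For $1<p\le1+1/(2N)$, a single tap distinguishes every adjacent pair. Against one tap, this barrier is attained on every tree after an arbitrarily small public rescaling of the agents' penalties. The results decide whether the budget is finite and do not estimate its size.

## I. Introduction

Robot teams and vehicle platoons coordinate by transmitting their states to their neighbours. A listener who collects these transmissions can try to infer how each agent weighs accuracy against effort. Differential privacy (DP) [3] measures resistance to such inference. In filtering and consensus it is usually obtained by injecting noise [4], [5], with an unavoidable cost in accuracy for average consensus [6].

Wireless links are already noisy, and this noise has been used to provide DP in federated learning [7]. Ma et al. brought the idea to formation control, first for reference signals [2] and then for the weighting ratios $R_i^{-1}Q_i$ of a finite-horizon Linear Quadratic Regulator (LQR) [1]. Their controller multiplies the tracking cost by a public penalty factor $c(t)$. The formation error converges whenever $c$ is summable. Their privacy analysis composes one Gaussian mechanism per link and per step, and it needs at least summability of $\sqrt c$. The condition does not depend on which links are overheard, and no converse is proved.

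Partial observation is central in the identifiability literature. For example, Li et al. [8] design feedback that prevents a partial observer from recovering a consensus network from noiseless data. Such criteria do not settle the present problem. The agents come to rest, so a parameter can be identifiable from exact data and yet remain hidden in an infinite noisy record.

The question studied here is therefore: *given the tree and the tapped transmitters, how slowly can the penalty decay before a given agent's ratio is revealed?* Write $\tau(t)=\sum_{q\ge t}c(q)$. Under Assumptions 1–3 below, the contributions are as follows.

1. **An exact privacy dichotomy.** Every adjacent pair of databases has an index $\nu\in\{1,\dots,N\}$, given by a rank test. The two laws of the record are equivalent if $\sum_t\tau(t)^{2\nu}<\infty$ and singular otherwise (Theorem 1). This covers state-dependent noise, shadowing, and an eavesdropper who sees the same transmitter noise as the intended receiver.

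2. **A tight worst-case threshold for every agent and tap set.** The least index over all ratios equals a combinatorial quantity $\kappa_i$ (Theorem 2). The main step constructs positive gains that attain it, with all edge weights fixed at one.

3. **A barrier that no choice of ratios can pass.** If $\sum_t\tau(t)^{2N}=\infty$, any one tap distinguishes every adjacent pair. Otherwise, almost every public rescaling of the individual penalties protects all agents against any one tap (Theorem 3).

Several classical ideas are used. The probabilistic argument rests on the Cameron–Martin theorem and a triangular case of the Ramer–Kusuoka theory of nonlinear Gaussian transformations; see [9], [10]. The algebraic argument uses parity relations [11]. The condition that a maximum be attained twice comes from tropical geometry [12], and the rule for computing $\kappa_i$ resembles zero forcing [13]. For one tap, the lower bound on the index is the distance bound of [14] in dual form. Tree matrices with prescribed spectra were constructed in [15], where the edge entries are free. Here only one gain per agent can be chosen.

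Section II states the model. Section III proves the results, Section IV works through examples, and Section V concludes.

*Notations:* $\mathbf e_j$ is a coordinate vector, $\otimes$ is the Kronecker product, and $\ell_2$ is the space of square-summable sequences. Two measures are *equivalent* if they have the same null sets. Graph distance is $\operatorname{dist}$, and $\operatorname{ecc}(j)=\max_v\operatorname{dist}(j,v)$. The zero polynomial has degree $-\infty$. The law of an i.i.d. sequence of standard Gaussian vectors is $\gamma$. The constant $\Lambda$ may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Multi-agent Systems

As in [1], there are $N\ge2$ agents with deterministic initial states and dynamics $x_i(t+1)=x_i(t)+u_i(t)\in\mathbb R^n$. They communicate over an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with unit weights, neighbour sets $\mathcal N_i$ and Laplacian $\mathcal L$.

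**Assumption 1.** $\mathcal G$ is a tree.

Every proper principal submatrix of $\mathcal L$ is then positive definite.

### B. Communication Noise Model

Agent $i$ receives from $j\in\mathcal N_i$ the equalised signal
$$\hat x_{ij}(t)=x_j(t)+\eta^s_{ij}(t)+\frac{\|x_i(t)-x_j(t)\|^{\alpha/2}}{C_0\,\mathcal X_{ij}(t)}\,\eta^z_{ij}(t).\tag{1}$$
Here $\eta^s_{ij}\sim\mathcal N(0,s_j\mathbf I)$ and $\eta^z_{ij}\sim\mathcal N(0,z_i\mathbf I)$, with $s_j,z_i,C_0>0$. These noises are independent of each other, across directed links, and over time. The shadowing factors $\mathcal X_{ij}$ are log-normal or constant, i.i.d. over time, and independent of the noises.

The eavesdropper is co-located with a nonempty set $\mathcal S\subseteq\mathcal V$ of *tapped* transmitters.

**Assumption 2.** The exponent satisfies $0<\alpha\le2$. For each $j\in\mathcal S$, on a fixed nonempty set of links leaving $j$, the eavesdropper records
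$$y_{ij}(t)=x_j(t)+\eta^e_{ij}(t),\qquad t\ge0,\tag{2}$$
and it observes nothing else. Either $\eta^e=\eta^s$, or $\eta^e$ is a copy of $\eta^s$ independent of all other noise.

Both readings of the eavesdropper's noise in [1] are thus covered. Every model parameter other than the ratios may be public, including the initial state.

### C. Finite-Horizon LQR-Based Cooperative Control

The weights $Q_i,R_i$ are diagonal, positive definite, and drawn from finite admissible sets. With horizon $T$ and formation offsets $d_{ij}=-d_{ji}$, the controller of [1] is
$$u_i(t)=c(t)K_{i,t}\sum_{j\in\mathcal N_i}\big(\hat x_{ij}(t)+d_{ij}-x_i(t)\big).\tag{3}$$
The gain $K_{i,t}$ is the top block of
$$\big(\mathbf I_T\otimes R_i+c(t)|\mathcal N_i|\,F^\top F\otimes Q_i\big)^{-1}(F^\top\mathbf 1\otimes Q_i),$$
where $F$ is the $T\times T$ lower triangular matrix of ones. Only the following consequence is used:
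$$K_{i,t}=T R_i^{-1}Q_i+O(c(t)).\tag{4}$$

**Assumption 3.** $c(t)>0$, $\ \sum_tc(t)<\infty$, and $\sum_t(t+1)c(t)^2<\infty$.

Every positive, non-increasing, summable $c$ qualifies, since $(t+1)c(t)$ is then bounded. If $c(t)=c_0(t+1)^{-p}$ with $p>1$, then $\tau(t)$ has order $t^{1-p}$, so for $m\ge1$
$$\tau^m\in\ell_2\iff p>1+\frac1{2m}.\tag{5}$$

### D. On Differential Privacy

A database is a tuple $D=(R_v^{-1}Q_v)_{v\in\mathcal V}$. Two distinct databases are *adjacent at $i$* if they differ only at agent $i$, by at most a given $\theta_1>0$ in norm. Let $P_D$ be the law of the entire record (2).

**Definition 1.** Agent $i$ is *protected* if for every $\delta>0$ there is $\epsilon<\infty$ such that
$$P_D(B)\le e^\epsilon P_{D'}(B)+\delta\tag{6}$$
for all events $B$ and all admissible $D,D'$ adjacent at $i$.

If these finitely many pairs of laws are equivalent, the agent is protected, because
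$$P_D(B)\le e^\epsilon P_{D'}(B)+P_D\big(dP_D/dP_{D'}>e^\epsilon\big).$$
If one pair is singular, some test distinguishes it without error. Then (6) fails for every $\epsilon<\infty$ and $\delta<1$.

### E. Problem Statement

**Problem 1.** Given $\mathcal G$, $\mathcal S$ and $i$, determine which penalties satisfying Assumption 3 protect agent $i$.

## III. Main Results

### A. Reduction of the Intercepted Record

On a tree the offsets are differences of fixed target positions. Subtract these positions from the states, and divide each $y_{ij}$ by $\sqrt{s_j}$. With $\mathbf L=\mathcal L\otimes\mathbf I_n$, equations (1)–(3) become
$$x(t+1)=x(t)+G_t\big[-\mathbf Lx(t)+Hg(t)+\Sigma(x(t))w(t)\big],\qquad y(t)=Cx(t)+g(t).\tag{7}$$
The terms are as follows.

- The sequence $g$ has law $\gamma$. The matrix $H$ is constant, and is zero when $\eta^e$ is independent of $\eta^s$.
- The vector $w(t)$ collects the terms $\eta^z_{ij}/\mathcal X_{ij}$ and the transmitter noises not contained in $g$. It is i.i.d., centred, independent of $g$, and has all moments.
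- The entries of $\Sigma(x)$ are constants or equal $\varrho_{ij}(x)^{\alpha/2}/C_0$, where $\varrho_{ij}(x)=\|x_i-x_j+d_{ij}\|$ is the physical length of an edge.
- By (4), $G_t=c(t)\mathbf K+O(c(t)^2)$, where $\mathbf K=T\operatorname{diag}(R_v^{-1}Q_v)$.

Put $\chi(t)=\sum_{q\ge t}c(q)^2$. Assumption 3 gives $\sum_t\chi(t)<\infty$. The next two lemmas are proved in the Appendix.

**Lemma 1.** Under Assumptions 1–3, $x(t)$ converges almost surely to a limit $x^*$, and $\varrho_{ij}(x^*)>0$ almost surely on every edge.

**Lemma 2.** Let $g=(g(t))_{t\ge t_0}$ have law $\gamma$. Suppose $r_t$ is a measurable function of $(g(q))_{q\ge t}$ that is $\Lambda_t$-Lipschitz in $g(t)$. If $\sum_t\Lambda_t\le\frac12$ and $\mathbb E\sum_t\|r_t\|^2<\infty$, then the law of $(g(t)+r_t)_{t\ge t_0}$ is absolutely continuous with respect to $\gamma$.

The following proposition shows that, as far as null sets are concerned, the record is a noiseless trajectory with a random end point, observed in white noise.

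**Proposition 1.** Under Assumptions 1–3, $P_D$ is equivalent to the law of
$$\big(Ce^{\tau(t)\mathbf K\mathbf L}X+g(t)\big)_{t\ge0},\tag{8}$$
where $X\sim\mathcal N(0,\mathbf I_{nN})$ is independent of $g$.

*Proof.* **Step 1: a cut-off.** For an integer $b\ge1$, let $\Sigma_b$ be $\Sigma$ with $\varrho_{ij}$ replaced by $\max\{\varrho_{ij},1/b\}$. It is globally Lipschitz because $\alpha\le2$. Take $t_0\ge2$ so large that $G_t$ is invertible for $t\ge t_0-2$. Steps 2 and 3 concern the system that uses $\Sigma_b$ from time $t_0$ on.

Set $\Lambda_t=\Lambda^{(b)}c(t)(1+\|w(t)\|)$. Choose the constant $\Lambda^{(b)}$ so that $\Lambda_t$ bounds $2\|C\|\|G_tH\|$ and the Lipschitz constants of both maps
$$x\mapsto G_t[-\mathbf Lx+\Sigma_b(x)w(t)],\qquad x\mapsto G_t[-(\mathbf L+HC)x+\Sigma_b(x)w(t)].$$
The event $E_{b,t_0}=\{\sum_{t\ge t_0}\Lambda_t\le\frac12\}$ depends only on $w_{\ge t_0}$. For fixed $b$, it almost surely holds for all large $t_0$.

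Let $\Omega$ be the set of sequences $g$ with $\sum_tc(t)\|g(t)\|<\infty$. It has full measure and is preserved by adding bounded sequences.

**Step 2: the end point.** Each $y(t)$ is a nondegenerate Gaussian given the past. Transmitter noise gives $x(t_0-1)$ a density, so its edge lengths are almost surely positive. Receiver noise then makes $x(t_0)$ a nondegenerate Gaussian given the past, $g(t_0-1)$ and the shadowing. Hence the law of $(y_{<t_0},x(t_0))$ is equivalent to Lebesgue measure. This vector is independent of $(g,w)_{\ge t_0}$.

Fix the noise from $t_0$ on, with $g\in\Omega$ and $w\in E_{b,t_0}$. The map $x(t_0)\mapsto x^*$ is the identity plus a map with Lipschitz constant at most $\prod_t(1+\Lambda_t)-1\le e^{1/2}-1<1$. It is therefore a bi-Lipschitz bijection, and it preserves null sets in both directions.

Thus, on $E_{b,t_0}$, the law of $(y_{<t_0},x^*,g_{\ge t_0},w_{\ge t_0})$ is equivalent to the product of Lebesgue measure, $\gamma$ and the law of $w$. Step 3 works under this product measure.

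**Step 3: solving backwards.** Fix $x^*$ and $w\in E_{b,t_0}$. Put
$$\bar x(t)=e^{\tau(t)\mathbf K\mathbf L}x^*,\qquad\tilde x=x-\bar x,\qquad\hat g=y-C\bar x=g+C\tilde x.$$
Since $\tilde x(t)\to0$, equation (7) gives, for $t\ge t_0$,
$$\tilde x(t)=-\sum_{q\ge t}\big[f_q(\tilde x(q))+G_qHg(q)+\psi_q\big],\tag{9}$$
where
$$f_q(\xi)=G_q\big[-\mathbf L\xi+\big(\Sigma_b(\bar x(q)+\xi)-\Sigma_b(\bar x(q))\big)w(q)\big],$$
$$\psi_q=G_q\Sigma_b(\bar x(q))w(q)+\big(\mathbf I-G_q\mathbf L-e^{-c(q)\mathbf K\mathbf L}\big)\bar x(q).$$
Here $f_q(0)=0$ and $f_q$ is $\Lambda_q$-Lipschitz. For $g\in\Omega$, the right side of (9) is thus a $\frac12$-contraction on bounded sequences indexed by any half-line $[t,\infty)$ with $t\ge t_0$.

It follows that (9) has a unique bounded solution. Its value $\tilde x(t)$ depends only on $g_{\ge t}$, is $2\|G_tH\|$-Lipschitz in $g(t)$, and satisfies
$$\|\tilde x(t)\|\le2\sup_{t'\ge t}\Big\|\sum_{q\ge t'}\big(G_qHg(q)+\psi_q\big)\Big\|.\tag{10}$$

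For fixed $x^*$ and random $(g,w)$, the summands in (10) are independent. Their means and variances are $O(c(q)^2)$. By Doob's inequality, the square of the right side has expectation $O(\chi(t))$, which is summable. Hence $\sum_t\|\tilde x(t)\|^2$ has finite expectation over $g$ for almost every $w$. By Lemma 2, the map $\Theta:g\mapsto\hat g$ sends $\gamma$ to an absolutely continuous measure.

Now substitute $g=\hat g-C\tilde x$ in (9). The result has the same form, with $\hat g$ in place of $g$ and $f_q-G_qHC$ in place of $f_q$. By uniqueness, $\Theta$ is a bijection of $\Omega$. The bound (10) holds with $\hat g$ in place of $g$, so Lemma 2 also applies to $\Theta^{-1}$. Therefore $\Theta$ sends $\gamma$ to an equivalent measure.

For $t<t_0$, the vector $\hat g(t)$ is a translate of $y(t)$. Consequently, on $E_{b,t_0}$, the law of $(x^*,\hat g,w_{\ge t_0})$ is equivalent to its law under the product measure $\Pi=\mathcal N(0,\mathbf I)\times\gamma\times\operatorname{law}(w)$.

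**Step 4: removing the cut-off.** Let $E'_{b,t_0}$ be the part of $E_{b,t_0}$ on which all edge lengths stay at least $1/b$ from time $t_0$ on. On this event the true and cut-off systems coincide. By Step 3 the event is determined by $(x^*,\hat g,w_{\ge t_0})$, so it is also defined under $\Pi$.

The countable union of these events has probability one for the true system, by Lemma 1. It also has probability one under $\Pi$. Indeed, $x^*$ has positive edge lengths, $\bar x(t)\to x^*$, and the bound (10) for $\hat g$ tends to zero and does not depend on $t_0$.

An event $\{y\in B\}$ is therefore null, under either measure, exactly when its intersection with every $E'_{b,t_0}$ is null. By Step 3 these two conditions agree. Under $\Pi$, the record $y=C\bar x+\hat g$ has the law of (8). ∎

### B. Privacy Analysis

The matrix $\mathbf K\mathbf L$ splits over the $n$ spatial coordinates. In coordinate $l$ it is $K\mathcal L$, where $K=\operatorname{diag}(k_v)$ and $k_v=T(R_v^{-1}Q_v)_{ll}$. For any positive diagonal $K$, define
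$$\mathcal J_m(K)=\Big\{\big(\mathbf e_j^\top(-K\mathcal L)^r\xi\big)_{j\in\mathcal S,\ 0\le r\le m}\ :\ \xi\in\mathbb R^N\Big\}.$$
Up to fixed nonzero factors, these are the possible Taylor coefficients of $\tau\mapsto e^{\tau K\mathcal L}\xi$ at the taps, through order $m$.

**Definition 2.** The *index* $\nu(D,D')$ is the least $m$ such that $\mathcal J_m(K)\ne\mathcal J_m(K')$ in some spatial coordinate.

Since $\mathcal J_0(K)=\mathbb R^{\mathcal S}$, the index is at least one.

A *relation* of $K$ is a vector of real polynomials $\lambda(\zeta)=(\lambda_v(\zeta))_{v\in\mathcal V}$ satisfying
$$\big(\zeta/k_v+|\mathcal N_v|\big)\lambda_v=\sum_{u\in\mathcal N_v}\lambda_u\qquad\text{for every }v\notin\mathcal S.\tag{11}$$
Its degree is $\max_v\deg\lambda_v$.

Let $\rho(K)$ be the largest eigenvalue of $K\mathcal L$. Changing signs on one colour class of the tree makes $K\mathcal L$ nonnegative and irreducible. By the Perron–Frobenius theorem, $\rho(K)$ is positive and strictly increasing in each $k_v$, and its eigenvector has no zero entry.

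**Lemma 3.** Let $K\ne K'$ differ only in entry $i$.

(a) If every relation of $K$ or $K'$ of degree less than $m$ has $\lambda_i=0$, then $\mathcal J_m(K)=\mathcal J_m(K')$.

(b) If some relation of $K$ of degree less than $m$ has $\lambda_i(-\rho(K'))\ne0$, then $\mathcal J_m(K)\ne\mathcal J_m(K')$.

(c) $\mathcal J_N(K)\ne\mathcal J_N(K')$.

*Proof.* Identify vectors $a_0,\dots,a_m$ supported on $\mathcal S$ with $a(\zeta)=\sum_ra_r\zeta^r$. Dividing $a(\zeta)^\top$ on the right by $\zeta\mathbf I+K\mathcal L=K(\zeta K^{-1}+\mathcal L)$ leaves the remainder $\sum_ra_r^\top(-K\mathcal L)^r$. Hence
$$\mathcal J_m(K)^\perp=\big\{(\zeta K^{-1}+\mathcal L)\lambda:\ \lambda\text{ is a relation of }K\text{ of degree}<m\big\}.\tag{12}$$
If $\lambda_i=0$, neither (11) nor $(\zeta K^{-1}+\mathcal L)\lambda$ depends on $k_i$. This proves (a).

For (b), suppose the spaces agree. By (12), $(\zeta K^{-1}+\mathcal L)\lambda=(\zeta K'^{-1}+\mathcal L)\lambda'$ for some polynomial vector $\lambda'$. Thus
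$$(\zeta K'^{-1}+\mathcal L)(\lambda'-\lambda)=(1/k_i-1/k_i')\,\zeta\lambda_i(\zeta)\,\mathbf e_i.$$
Set $\zeta=-\rho(K')$ and take the inner product with the eigenvector $\phi'$ of $K'\mathcal L$ for $\rho(K')$. The left side vanishes and the right side does not, a contradiction.

For (c), assume $k_i<k_i'$ and take $j\in\mathcal S$. Let $f$ be the characteristic polynomial of $-K\mathcal L$. By the Cayley–Hamilton theorem, $f(\zeta)\mathbf e_j\in\mathcal J_N(K)^\perp$. However,
$$\mathbf e_j^\top f(-K'\mathcal L)\phi'=f(-\rho(K'))\,\phi'_j\ne0,$$
because $\rho(K')>\rho(K)$. ∎

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $D,D'$ be adjacent with index $\nu$. Then $1\le\nu\le N$. The laws $P_D$ and $P_{D'}$ are equivalent if $\sum_t\tau(t)^{2\nu}<\infty$, and mutually singular otherwise.

*Proof.* Lemma 3(c) gives $\nu\le N$. By Proposition 1 it suffices to compare the two laws (8).

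Let $\mathcal H$ be the finite-dimensional space of sequences $t\mapsto Ce^{\tau(t)\mathbf K\mathbf L}\xi$, and define $\mathcal H'$ likewise for $D'$. Write
$$\mathcal H+\mathcal H'=\mathcal U\oplus\big((\mathcal H+\mathcal H')\cap\ell_2\big),$$
and let $\pi$ be the corresponding projection onto $\mathcal U$. By the Cameron–Martin theorem, translating $\gamma$ by an element of $\ell_2$ gives an equivalent measure. So the law (8) is equivalent to that of $h+g$, where $h$ is independent of $g$ and is a centred Gaussian with support $\pi\mathcal H$. If $\pi\mathcal H=\pi\mathcal H'$, the two laws are therefore equivalent.

Suppose instead that $\pi\mathcal H\not\subseteq\pi\mathcal H'$. Fix a basis of $\mathcal U$, and let $\Gamma_t$ be its Gram matrix over times $0,\dots,t$. These matrices increase, and they diverge in every direction because $\mathcal U\cap\ell_2=\{0\}$. Compactness of the unit sphere gives $\Gamma_t^{-1}\to0$.

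The least-squares estimate of $h\in\mathcal U$ has error covariance $\Gamma_t^{-1}$. It thus converges almost surely to $h$ along a deterministic subsequence. The limit lies in $\pi\mathcal H'$ with probability zero under $D$ and one under $D'$, so the laws are singular. The case $\pi\mathcal H'\not\subseteq\pi\mathcal H$ is symmetric.

It remains to decide whether $\pi\mathcal H=\pi\mathcal H'$. An analytic function with a zero of order exactly $m$ at the origin, evaluated along $\tau(t)\to0$, lies in $\ell_2$ if and only if $\tau^m\in\ell_2$.

- If $\tau^\nu\in\ell_2$, each trajectory of either database can be matched by one of the other through order $\nu-1$. The difference lies in $\ell_2$, so $\pi\mathcal H=\pi\mathcal H'$.
- If $\tau^\nu\notin\ell_2$, take a trajectory of one database that cannot be matched through order $\nu$. Its difference from every trajectory of the other lies outside $\ell_2$, so $\pi\mathcal H\ne\pi\mathcal H'$. ∎

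**Remark 1.** The condition of [1, Theorem 2] is that $c$, $\delta'_t$ and $\sqrt{c(t)}\,\mathcal Q^{-1}(\delta_t')$ be summable, where $\mathcal Q$ is the Gaussian tail function. For non-increasing $c$ it implies $\tau\in\ell_2$, so Theorem 1 confirms a finite budget.

Without monotonicity that condition is insufficient. Let $c(t)=16^{-a}$ when $64^a\le t<64^a+2^a$ for an integer $a\ge1$, and let $c(t)=2^{-t}$ otherwise. This sequence satisfies Assumption 3, and it satisfies the condition of [1] with $\delta'_t$ a small multiple of $c(t)$. Yet $\tau(t)\ge8^{-a}$ for $t\le64^a$, so $\tau\notin\ell_2$. When $\mathcal S=\mathcal V$, the relation $\lambda=\mathbf e_i$ gives $\nu=1$, and every adjacent pair is singular.

The discrepancy arises because the composition step in [1] holds $x_i(t)$ fixed, although the past record does not determine it.

### C. The Worst Case over All Weighting Ratios

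DP must hold for the least favourable database. The relevant quantity is therefore the smallest possible index, which has a combinatorial description.

**Definition 3.** A *profile* is a labelling $\ell:\mathcal V\to\{-\infty,0,1,2,\dots\}$ such that, for every $v\notin\mathcal S$, the maximum $\bar\ell_v$ of the list
$$\ell_v+1,\qquad\ell_u\ \ (u\in\mathcal N_v)\tag{13}$$
is attained at least twice. Define
$$\kappa_i=1+\min\big\{\textstyle\max_v\ell_v:\ \ell\text{ is a profile with }\ell_i\ge0\big\}.$$

For $j\in\mathcal S$, the labelling $\ell_v=\operatorname{ecc}(j)-\operatorname{dist}(j,v)$ is a profile. Also, an untapped vertex with a finite label always has a neighbour with a larger one. Hence
$$1+\operatorname{dist}(i,\mathcal S)\le\kappa_i\le1+\min_{j\in\mathcal S}\operatorname{ecc}(j).$$

To test whether $\kappa_i\le m$, start from $\ell\equiv m-1$. While some list (13) has a unique maximum, lower the responsible label by one, with $0$ lowered to $-\infty$. Every profile bounded by $m-1$ stays at or below the current labelling. After at most $Nm$ steps the largest such profile is reached, and $\kappa_i\le m$ exactly when its label at $i$ is finite.

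The degrees of any relation form a profile, since the leading terms in (11) must cancel. The next lemma supplies the converse that is needed.

**Lemma 4.** Let $\mathcal G$ be a tree and $\ell$ a profile with $\ell_i\ge0$. There are positive gains $K$ and a relation $\lambda$ of $K$ such that $\lambda_i\ne0$ and $\deg\lambda_v\le\ell_v$ for all $v$.

*Proof.* The gains are placed on widely separated scales. The limiting equations are solved with the correct signs, and the solution is then perturbed.

**Step 1: vertex types.** Root the tree at $i$. Call $v$ *active* if $v\notin\mathcal S$ and $\bar\ell_v\ge0$.

- If a child of an active vertex $v$ attains $\bar\ell_v$, select one such child as the *pivot* of $v$.
- Otherwise call the active vertex $v$ *descending*. Its parent $v^-$ is then the only neighbour attaining the maximum, and $\ell_{v^-}=\ell_v+1=\bar\ell_v$.
- A vertex that is neither a pivot nor descending is *free*.

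A pivot has a larger label than its parent, so it is not descending. The root and all vertices labelled $-\infty$ are free.

Assign signs from the root, with $\sigma_i=1$. A free vertex takes the sign opposite to its parent's, and every other vertex takes its parent's sign.

**Step 2: scaling.** For a small $\beta>0$ and each $v$ with $\ell_v\ge0$, set
$$\frac1{k_v}=\mu_v\beta^{-\ell_v-1},\qquad\lambda_v(\zeta)=\sum_{r=0}^{\ell_v}b_{v,r}\,\beta^{\binom r2-r\ell_v}\zeta^r.$$
Fix $\mu_v=1$ unless $v$ is descending. If $\ell_v=-\infty$, put $k_v=1$ and $\lambda_v=0$.

Equation (11) is trivial at inactive untapped vertices. At an active $v$, its coefficient of $\zeta^r$, multiplied by $\beta^{r\bar\ell_v-\binom r2}$, reads
$$\beta^{r(\bar\ell_v-\ell_v-1)}\mu_vb_{v,r-1}+|\mathcal N_v|\,\beta^{r(\bar\ell_v-\ell_v)}b_{v,r}=\sum_{u\in\mathcal N_v}\beta^{r(\bar\ell_v-\ell_u)}b_{u,r},\tag{14}$$
for $0\le r\le\bar\ell_v$. Terms with nonexistent coefficients are omitted. All exponents are nonnegative, so (14) is polynomial in $\beta$.

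Write $h_v=b_{v,0}$, with $h_v=0$ if $\ell_v=-\infty$. At $\beta=0$, system (14) becomes
$$\sum_{u\in\mathcal N_v}(h_v-h_u)=0,\tag{15}$$
$$\mathbb 1\{\ell_v+1=\bar\ell_v\}\,\mu_vb_{v,r-1}=\sum_{u\in\mathcal N_v:\ \ell_u=\bar\ell_v}b_{u,r},\qquad1\le r\le\bar\ell_v.\tag{16}$$
Steps 3 and 4 construct a solution with every $\mu_v>0$ and every $\sigma_vb_{v,r}>0$.

**Step 3: constant terms.** For a free vertex $v\ne i$, put $a_v=-1$ if $\ell_v\ge0$ and $a_v=0$ otherwise. No child of a descending vertex is a pivot. For descending $v$ one can therefore define, from the leaves upwards,
$$a_v=\Big(|\mathcal N_v|-\sum_{u\text{ child of }v}a_u\Big)^{-1}\in(0,1].$$

Put $h_i=1$ and proceed away from the root. For a non-pivot child $u$ of $v$, put $h_u=a_uh_v$. The one exception is when $\ell_v=-\infty$ and $\ell_u\ge0$; then $u$ is free, and $h_u=\sigma_u$ is used. For the pivot $v^+$ of $v$, put
$$h_{v^+}=h_v+\sum_{u\in\mathcal N_v\setminus\{v^+\}}(h_v-h_u).\tag{17}$$
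Equation (15) then holds at every active vertex.

The signs follow by induction from the root, and they are immediate for non-pivots. For a pivot, every term in the sum (17) satisfies $\sigma_v(h_v-h_u)\ge0$:

- If $u$ is a child, this follows from $a_u\le1$, or from $h_u=-\sigma_v$ in the exceptional case.
- If $u$ is the parent and $v$ is free, then $\sigma_vh_u\le0\le\sigma_vh_v$.
- If $u$ is the parent and $v$ is its pivot, it follows from (17) at $u$.

Thus $\sigma_vh_{v^+}\ge\sigma_vh_v$, which is positive if $\ell_v\ge0$. If $\ell_v=-\infty$, a second neighbour $u$ attains $\bar\ell_v$. It has $h_u\ne0=h_v$, so again $\sigma_vh_{v^+}>0$.

**Step 4: higher coefficients.** For free $v$ and $1\le r\le\ell_v$, put $b_{v,r}=\sigma_v$. Proceed away from the root once more. At a descending vertex, (16) is solved by
$$\mu_v=b_{v^-,1}/h_v>0,\qquad b_{v,r}=b_{v^-,r+1}/\mu_v\quad(1\le r\le\ell_v).$$
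At a vertex $v$ with a pivot, it is solved by
$$b_{v^+,r}=\mathbb 1\{\ell_v+1=\bar\ell_v\}\,b_{v,r-1}-\sum_{u\in\mathcal N_v\setminus\{v^+\}:\ \ell_u=\bar\ell_v}b_{u,r}.$$
Each $u$ in this sum has $\ell_u>\ell_v$. So either $u$ is a free child of $v$, or $u$ is the parent and $v$ is free. In both cases $\sigma_u=-\sigma_v$. All contributions to the right side thus have sign $\sigma_v$, and at least one is present because the maximum is attained twice.

**Step 5: perturbation.** Keep the coefficients of free vertices fixed. The remaining unknowns match the equations in number. A descending vertex has $\ell_v+2$ equations and as many unknowns, counting $\mu_v$. A vertex with a pivot has $\bar\ell_v+1$ equations, and its pivot has as many coefficients.

The Jacobian at $\beta=0$ is block triangular in the following order.

First take the equations (15), moving away from the root. Once the values at a non-descending vertex and its parent are known, solve for each maximal connected set of descending vertices directly below it, and then for its pivot, if any. The other neighbours of such a set are free. The diagonal blocks are proper principal submatrices of $\mathcal L$, or $-1$.

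Then take the equations (16) in the order of Step 4. The diagonal entries are $h_v$, $\mu_v$ or $-1$.

All diagonal blocks are invertible. By the implicit function theorem, (14) has a nearby solution for every small $\beta>0$. It has all $\mu_v>0$ and $\lambda_i(0)=1$. ∎

**Theorem 2.** For every tree, every nonempty $\mathcal S$ and every agent $i$,
$$\min\nu(D,D')=\kappa_i,$$
where the minimum is over all pairs of databases of positive diagonal ratios adjacent at $i$. Under Assumptions 1–3 the following hold.

(a) If $\sum_t\tau(t)^{2\kappa_i}<\infty$, agent $i$ is protected for all finite admissible sets.

(b) If $\sum_t\tau(t)^{2\kappa_i}=\infty$, there are databases $D,D'$, adjacent at $i$ and arbitrarily close, for which $P_D$ and $P_{D'}$ are mutually singular.

*Proof.* A relation with $\lambda_i\ne0$ has degree at least $\kappa_i-1$, since its degrees form a profile. Lemma 3(a) therefore gives $\mathcal J_m(K)=\mathcal J_m(K')$ for all $m<\kappa_i$. Hence $\nu\ge\kappa_i$.

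Conversely, apply Lemma 4 to a minimising profile. This gives $K$ and a relation of degree less than $\kappa_i$ with $\lambda_i\ne0$. Let $D$ have ratios $(k_v/T)\mathbf I$, and obtain $D'$ by replacing $k_i$ with $k_i'\ne k_i$.

Since $\rho(K')$ is strictly increasing in $k_i'$, at most $\kappa_i-1$ values of $k_i'$ satisfy $\lambda_i(-\rho(K'))=0$. For every other value, Lemma 3(b) gives $\nu\le\kappa_i$. Statements (a) and (b) now follow from Theorem 1. ∎

**Corollary 1.** If $\mathcal S=\{j\}$, then $\kappa_i=1+\operatorname{ecc}(j)$ for every $i$. If $\mathcal S$ consists of the two ends of an edge, the same formula holds within each of the two trees obtained by deleting that edge.

*Proof.* Root the tree at $j$. At a leaf $v$, the profile condition says that the parent has label $\ell_v+1$. By induction from the leaves the same holds at every $v\ne j$, where $-\infty+1=-\infty$. A profile is therefore identically $-\infty$, or equals $\ell_j-\operatorname{dist}(j,\cdot)$ with $\ell_j\ge\operatorname{ecc}(j)$. If both ends of an edge are tapped, no list (13) involves both sides. ∎

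With one tap, an agent's own distance from the eavesdropper thus has no effect on its threshold. The threshold is set by the depth of the tree as seen from the tap.

### D. A Universal Barrier and Its Attainment

The worst case can depend on coincidences between the gains of different branches. A designer can remove these by letting agent $v$ use the penalty $\omega_vc(t)$, with a public constant $\omega_v>0$. This replaces $K$ by $\operatorname{diag}(\omega)K$, so Theorem 1 still applies.

**Theorem 3.** Suppose Assumptions 1–3 hold, and fix finite admissible sets.

(a) If $\sum_t\tau(t)^{2N}=\infty$, every adjacent pair has mutually singular laws, for every $\omega$ and every nonempty $\mathcal S$.

(b) If $\sum_t\tau(t)^{2N}<\infty$, then for Lebesgue-almost every $\omega$, all agents are protected against each tap set of size one.

*Proof.* Part (a) follows from Theorem 1, since $\nu\le N$.

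For (b), let $\mathcal S=\{j\}$. If $(\mathbf e_j^\top,K\mathcal L)$ is observable, then $\mathcal J_m(K)=\mathbb R^{m+1}$ for all $m<N$. An adjacent pair that is observable in every coordinate therefore has $\nu=N$. The observability determinant is a polynomial in $K$, and only finitely many $j$ and $K$ occur. It thus suffices to find, for each $j$, one positive $K$ for which the determinant is nonzero.

Root the tree at $j$. If observability fails, some eigenvector of $K\mathcal L$ vanishes at $j$. Take a nonzero entry closest to $j$. The eigenvalue equation at its parent shows that a sibling entry is also nonzero. The principal submatrices of $K\mathcal L$ on these two sibling branches then share an eigenvalue.

These submatrices have positive eigenvalues, and multiplying all gains in a branch by a constant multiplies its spectrum by that constant. Working upwards from the leaves, the branches can therefore be scaled so that sibling spectra are disjoint. The resulting $K$ is observable. ∎

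## IV. Illustrative Examples

### A. The Four-Robot Platoon

The simulation in [1] uses the path $1$–$2$–$3$–$4$. For $c(t)\propto(t+1)^{-p}$ with $p>1$, Theorem 2 and (5) give the exact conditions below. The condition of [1] requires $p>2$ in every row.

| Tapped robots | $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)$ | Protected for all admissible sets if and only if |
|---|---|---|
| $\{1\}$ | $(4,4,4,4)$ | $p>9/8$ |
| $\{2\}$ | $(3,3,3,3)$ | $p>7/6$ |
| $\{1,4\}$ | $(2,2,2,2)$ | $p>5/4$ |
| $\{1,2\}$ | $(1,3,3,3)$ | $p>3/2$ for robot 1; $p>7/6$ for the others |
| all | $(1,1,1,1)$ | $p>3/2$ |

For $\mathcal S=\{2\}$, the worst case already occurs in the admissible sets of [1], where $Q_v=q_v\mathbf I$ and $R_v=r_v\mathbf I$ with $q_v\in\{2,2.5,3\}$ and $r_v\in\{1,1.5,2\}$. Give robots 1, 3 and 4 the ratios $3$, $1$ and $3/2$. After absorbing $T$ into $\zeta$, a relation is
$$\lambda=\Big(1+2\zeta,\ \ (1+2\zeta)(1+\tfrac13\zeta),\ \ 1+\tfrac23\zeta,\ \ 1\Big).$$
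The polynomial $\lambda_4$ has no root. By Lemma 3(b) and Theorem 1, for $1<p\le7/6$ a listener at robot 2 distinguishes this database, without error, from any change of robot 4's ratio alone.

### B. A Star with a Tapped Centre

Here $\kappa_i=2$ for every agent, however large the star is. The worst-case requirement for the unmodified controller is $p>5/4$. By Theorem 3, public multipliers arbitrarily close to one lower it to $p>1+1/(2N)$, and no multipliers lower it further.

## V. Conclusion

For the controller of [1] on a tree, under Assumptions 1–3, an agent is protected for all finite admissible sets exactly when $\sum_t\tau(t)^{2\kappa_i}<\infty$. For power laws, the exponent $2$ required in [1] can be lowered to $1+1/(2\kappa_i)$ and, in the worst case, no further. No choice of ratios or constant multipliers protects an adjacent pair when $1<p\le1+1/(2N)$.

The size of the finite budget has not been estimated. Non-summable penalties, path-loss exponents above two, and eavesdroppers that also measure channel gains lie outside these results.

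## Appendix

### A. Proof of Lemma 1

Let $\mathcal F_t$ be generated by the noise before time $t$, and let $\|\cdot\|_{(a)}$ be the $L^a$ norm conditional on $\mathcal F_t$. Since $\|\Sigma(x)\|\le\Lambda(1+\|x\|)$, Minkowski's inequality gives, for $q\ge t$,
$$\|x(q+1)-x(q)\|_{(4)}\le\Lambda c(q)\big(1+\|x(q)\|_{(4)}\big).$$
As $c$ is summable, $\sup_{q\ge t}\|x(q)\|_{(4)}\le\Lambda(1+\|x(t)\|)$. Taking $t=0$ shows that $x(q)$ converges almost surely and in $L^4$.

Put $\eta(q)=Hg(q)+\Sigma(x(q))w(q)$. Let $\Phi_t$ be the ordered product of the matrices $\mathbf I-G_q\mathbf L$ over $q\ge t$. Then $\Phi_t\to\mathbf I$, and
$$x^*=\Phi_tx(t)+\sum_{q\ge t}\Phi_{q+1}G_q\eta(q).$$
Let $\Delta$ be the first coordinate of $x_i^*-x_j^*+d_{ij}$. It is an $\mathcal F_t$-measurable term plus a sum $W$ of martingale differences.

Transmitter noise makes the conditional covariance of $\eta(q)$ at least $(\min_vs_v)\mathbf I$. Hence $\|W\|_{(2)}^2\ge\chi(t)/\Lambda$ for large $t$. Burkholder's inequality bounds $\|W\|_{(4)}^2$ by a constant times the sum of the squared $L^4$ norms of the differences. Thus
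$$\|W\|_{(4)}^2\le\Lambda(1+\|x(t)\|)^2\chi(t).$$
Together these give $\|\Delta\|_{(4)}\le\Lambda(1+\|x(t)\|)\|\Delta\|_{(2)}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\Delta\ne0\mid\mathcal F_t)\ge\frac{\|\Delta\|_{(2)}^4}{\|\Delta\|_{(4)}^4}\ge\frac1{\Lambda(1+\|x(t)\|)^4}.$$
By Lévy's zero–one law, the left side tends to the indicator of $\{\Delta\ne0\}$. The right side has a positive limit, so $\Delta\ne0$ almost surely. ∎

### B. Proof of Lemma 2

Let $d$ be the dimension of $g(t)$, and condition on $g_{>t}$. The map $g(t)\mapsto g(t)+r_t$ is a bi-Lipschitz bijection. By change of variables, the relative entropy of its output with respect to $\mathcal N(0,\mathbf I)$ is
$$\mathbb E\Big[g(t)^\top r_t+\tfrac12\|r_t\|^2-\ln\det(\mathbf I+\nabla r_t)\,\Big|\,g_{>t}\Big].$$
Gaussian integration by parts replaces $g(t)^\top r_t$ by $\operatorname{tr}\nabla r_t\le d\Lambda_t$. Also $-\ln\det(\mathbf I+\nabla r_t)\le2d\Lambda_t$, since $\Lambda_t\le\frac12$.

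The outputs after time $t$ are functions of $g_{>t}$. Apply the chain rule in decreasing time, together with convexity of relative entropy. Every finite marginal of the output then has relative entropy at most
$$\tfrac12\,\mathbb E\sum_t\|r_t\|^2+3d\sum_t\Lambda_t<\infty.$$
The relative entropy of the whole sequence with respect to $\gamma$ is the supremum over finite marginals. It is finite, which implies absolute continuity. ∎
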